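# The Fault Tolerance of Neural Networks in the Continuous Limit, One Crash at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide neural network barely notices the crash of one neuron. What does it take to prove that many random crashes act almost like the sum of their separate effects? El-Mhamdi, Guerraoui, Kucharavy and Volodin estimated the mean and the variance of the output error in the continuous limit, using a Taylor expansion and a case analysis of third and fourth moments. We give a simpler proof of their theorem. One inequality on the effect of a single crash, inserted into two telescoping sums, gives both estimates. The proof yields the stated constant 1 in both remainders. It also gives a variance remainder that vanishes as the width grows, without any third derivative.

## 1 Introduction

When each neuron of a neural network (NN) is a physical component, some neurons will stop working. The output error is then a random variable, and its first two moments are enough to bound the probability of a large error.

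**Fault tolerance in the continuous limit.** Suppose that the $n$ neurons of a layer crash independently with probability $p$, and let $r=p+1/n$. The main theorem of El-Mhamdi et al. [1, Theorem 1] concerns networks that approach a continuous network [2] as they widen. It says that the gradient of the intact network determines the mean of the error up to order $r^2$, and its variance up to order $r^3$.

**The existing proof.** The only earlier proof we know is the one in [1]. It compares discrete and continuous derivatives by expanding them into sums over paths. It then writes the error as a linear term plus a quadratic Taylor remainder evaluated at a random point. The mean of that remainder, its covariance with the linear term and its variance lead to sums over two, three and four neurons. Each sum is split according to which indices coincide, and the constants are left inside $\mathcal O(\cdot)$.

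**Research on functions of independent variables.** Our tools are classical. Revealing variables one by one gives the Doob martingale. For Bernoulli variables its increments are described by the discrete Clark formula [3, Proposition 8.1], which we rederive in two lines. Maurer and Pontil [4] study functions whose first and mixed second differences have orders $1/n$ and $1/n^2$, as ours do. They bound the variance on both sides using inequalities of Efron–Stein and Houdré. Jourdain and Tse [5] use a martingale linearization to prove a central limit theorem for functionals of empirical measures. Viewing a finite network as a continuous one with step kernels appears in [1, 2]. Carrying derivatives along with activations is forward-mode differentiation [6].

**Contributions.** We write the variance exactly as a sum with one term per neuron, and only then approximate it. This removes all cross terms, and with them the higher moments and the case analysis. We also prove the required decay of derivatives, by one induction over the layers. No result of [1] is used.

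**Outline.** Section 2 fixes the model, Section 3 states the bounds, and Section 4 derives a tail bound. The supplementary material below contains the complete proof of the theorem. We write A1, P1 and T1 for Assumption 1, Proposition 1 and Theorem 1.

## 2 Definitions of Networks and Crashes

In this section, we recall the model of [1].

**Notations.** Layer indices are subscripts, and the entries of a layer's vectors and matrices are indexed by superscripts. The entrywise product is $\odot$. A kernel $K$ on $[0,1]^2$ acts by $(Kg)(t)=\int_0^1K(t,s)g(s)\,ds$. Its *rows* are the functions $K(t,\cdot)$ and its *columns* are the functions $K(\cdot,s)$.

**Definition 1 (Neural network).** A network of widths $n_0,\dots,n_L$ computes $z_k=W_ky_{k-1}+b_k$ from $y_0=x$. Here $y_k=\varphi(z_k)$ for $0<k<L$, with $\varphi\in C^2(\mathbb R)$, and the output is $y_L=z_L$. We consider one output coordinate at a time.

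**Definition 2 (Crashes and output error).** Fix a layer $l<L$, and put $n=n_l$ and $q=1/n$. As in the proof in [1], its activations are scaled so that $\|y_l\|_\infty\le1$. Viewing the output as a function of layer $l$, set
$$\Delta(\xi)=y_L\big((1-\xi)\odot y_l\big)-y_L(y_l),\qquad \xi\in[0,1]^n .$$
Write $\partial_i=\partial/\partial\xi^i$ and $a_i=\partial_i\Delta(0)$. In probabilistic statements, the $\xi^i$ are independent Bernoulli variables with mean $p$, and $r=p+q$.

**Definition 3 (Continuous network).** The layers above $l$ of a continuous network map a function $u$ on $[0,1]$ to
$$Z_{l+1}=K_{l+1}u+\beta_{l+1},\qquad Z_{k+1}=K_{k+1}\varphi(Z_k)+\beta_{k+1}\quad(l<k<L).$$
The kernels $K_k$ and biases $\beta_k$ are bounded and piecewise continuous. By this we mean that the rows, columns and biases have a bounded number of jumps, and a common modulus of continuity between jumps. Operator derivatives are obtained by the chain rule from $\delta Z_{l+1}(t)/\delta u(s)=K_{l+1}(t,s)$.

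## 3 The Moments of the Error in the Continuous Limit

In this section, we write out the two parts of the continuous-limit hypothesis [1, Assumption 3] and state the theorem. For each layer $k$, cut $[0,1]$ into $n_k$ equal cells and take a sample point $t_k^i$ in the $i$-th cell. The choice in [1] is $t_k^i=(i-1)/(n_k-1)$.

**Assumption 1 (Continuous limit).** As $n_l,\dots,n_L\to\infty$, for each $k>l$ and uniformly in $i,j$,
$$n_{k-1}W_k^{ij}=K_k(t_k^i,t_{k-1}^j)+o(1),\qquad b_k^i=\beta_k(t_k^i)+o(1).$$

An output layer of fixed size is covered by duplicating its neurons.

**Assumption 2 (Bounded operator derivatives).** With suprema over $t,s,s'$ and $\|u\|_\infty\le1$,
$$\sup\left|\frac{\delta Z_L(t)}{\delta u(s)}\right|\le D_1,\qquad \frac12\sup\left|\frac{\delta^2Z_L(t)}{\delta u(s)\,\delta u(s')}\right|<D_2 .$$
We put $D_{12}=\max\{D_1,D_2\}$.

Any positive bound on the second derivative itself is an admissible $D_2$. We allow the extra factor $1/2$ because the supplement of [1] divides the derivatives by a combinatorial factor.

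The first proposition passes these bounds to the finite networks.

**Proposition 1.** *Under A1 and A2, for all sufficiently large widths, uniformly in the input, in $\xi\in[0,1]^n$ and in $i,j$,*
$$|\partial_i\Delta|\le(D_1+o(1))\,q,\qquad|\partial_i\partial_j\Delta|\le2D_2\,q^2 .$$

The second contains all of the probability. It holds for every $n$ and every $p$.

**Proposition 2.** *Let $\Delta$ be any $C^2$ function on $[0,1]^n$ with $\Delta(0)=0$, $|\partial_i\Delta|\le M_1q$ and $|\partial_i\partial_j\Delta|\le2M_2q^2$. Then*
$$\Big|\mathbb E\Delta-p\sum_ia_i\Big|\le M_2\,pr,\qquad
\Big|\operatorname{Var}\Delta-p\sum_ia_i^2\Big|\le2M_1M_2\,pq(2p+q)+M_1^2\,p^2q .$$

Together they give the main theorem of [1].

**Theorem 1.** *Under A1 and A2, once the widths are sufficiently large, for every $p\in[0,1]$,*
$$\Big|\mathbb E\Delta-p\sum_{i=1}^na_i\Big|\le D_2\,r^2,\qquad
\Big|\operatorname{Var}\Delta-p\sum_{i=1}^na_i^2\Big|\le D_{12}^2\,r^3 .$$
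*The two remainders are also at most $D_2\,pr$ and $6D_{12}^2\,pqr$, respectively.*

**Comparison with the original statement.** In [1], $p$ is assumed small, and $r$ is defined using the largest crash probability over all layers. Both choices weaken the statement. Three other details deserve a comment. The examples below have $l=0$ and $x\equiv1$, and the proof does not use them.

1. *The power of $D_{12}$.* The supplement of [1] states the theorem with $D_{12}^2$, as we do. Its main text prints $D_{12}$, which cannot hold in general. For $y_L=cq\sum_jx^j$ and $p=q$, the variance remainder is $c^2r^3/8$, and this exceeds $cr^3$ when $c>8$. T1 does give the bound $D_{12}r^3$ whenever $D_{12}\le1$ or $np\ge6D_{12}$.

2. *Convergence of the weights.* The formal definition of the limit in [1] compares activations only. A1 is the relation between weights that its supplement tabulates and uses to prove the decay of derivatives. A condition on the weights is necessary. The output $\sqrt q\sum_j(-1)^jx^j$ tends to that of the zero network, yet its variance remainder is $p^2$.

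3. *The strict inequality in A2.* Equality cannot be allowed. For $c\ge0$, the limit of $y_L=(c+\sqrt q)(q\sum_jx^j)^2$ has second derivative $2c$. The mean remainder is at least $(c+\sqrt q)p^2$, which exceeds $cr^2$ for fixed $p>0$ and large $n$.

## 4 A Probabilistic Guarantee That Improves with the Width

In this section, we use the sharper remainders of T1. Put $\mu=p\sum_ia_i+D_2pr$, so that $\mathbb E\Delta\le\mu$. For $\varepsilon>\mu$, Chebyshev's inequality gives
$$\mathbb P\{\Delta\ge\varepsilon\}\le\frac{p\sum_ia_i^2+6D_{12}^2\,pqr}{(\varepsilon-\mu)^2}.$$
By P1, the numerator is $\mathcal O(D_{12}^2\,p/n)$.

In contrast, $r^3$ never falls below $p^3$, which is why [1] claims the $1/n$ decay only for $n<p^{-2}$. Its authors suggest a remainder of order $pqr=p^2/n+p/n^2$ and outline a route to it through third derivatives. T1 shows that two derivatives suffice.

## 5 Conclusion

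In the continuous limit, the effect of one crash changes by only $\mathcal O(1/n^2)$ with each other crash. Both moment estimates follow by averaging this fact, once the neurons are taken one at a time. The argument needs no smallness of $p$ and no relation between $p$ and the width.

---

## Supplementary Material: Proofs for Section 3

### S.1 The Decay of Derivatives

**Proof of Proposition 1.** View the vectors of each layer as step functions on its cells, and view $n_{k-1}W_k$ as a step kernel $\tilde K_k$. Multiplying by $W_k$ is then the same as applying $\tilde K_k$.

Feed the same step function $u=(1-\xi)\odot y_l$ to both networks. Fix $i,j$, let $s=t_l^i$ and $s'=t_l^j$, and put
$$v_k=\Big(z_k,\ n\frac{\partial z_k}{\partial u^i},\ n\frac{\partial z_k}{\partial u^j},\ n^2\frac{\partial^2z_k}{\partial u^i\partial u^j}\Big),\qquad
V_k=\Big(Z_k,\ \frac{\delta Z_k}{\delta u(s)},\ \frac{\delta Z_k}{\delta u(s')},\ \frac{\delta^2Z_k}{\delta u(s)\delta u(s')}\Big).$$
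By the chain rule, $V_k$ is computed by a forward pass:
$$V_{l+1}=\big(K_{l+1}u+\beta_{l+1},\ K_{l+1}(\cdot,s),\ K_{l+1}(\cdot,s'),\ 0\big),\qquad
V_{k+1}=K_{k+1}\Phi(V_k)+(\beta_{k+1},0,0,0),$$
where
$$\Phi(z,\alpha,\alpha',\gamma)=\big(\varphi(z),\ \varphi'(z)\alpha,\ \varphi'(z)\alpha',\ \varphi''(z)\alpha\alpha'+\varphi'(z)\gamma\big).$$
The same recursion computes $v_k$, with $\tilde K_k,b_k$ in place of $K_k,\beta_k$.

Call two functions *close* if they stay bounded and their $L^1$ distance tends to $0$, uniformly in $u$ and in all neuron indices. Every bias, row and column of the continuous network is close to its sampled step function, because only $\mathcal O(1)$ cells contain a jump. By A1, $b_k$ is therefore close to $\beta_k$, and the rows and columns of $\tilde K_k$ at sample points are close to those of $K_k$. Sampling one variable after the other shows that $\tilde K_k$ is also close to $K_k$ on the square.

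Closeness is preserved by $\Phi$, which is uniformly continuous on bounded sets. It is preserved by applying the kernels, since
$$\|\tilde Kg-KG\|_1\le\|\tilde K-K\|_1\|g\|_\infty+\|K\|_\infty\|g-G\|_1 .$$
By induction, $v_k$ is close to $V_k$ for $l<k<L$. Now apply the same inequality to the single rows of $\tilde K_L$ and $K_L$ at the sample point of the output neuron. It shows that the derivative components of $v_L$ and $V_L$ differ by $o(1)$ at that point. If $L=l+1$, this is immediate from A1.

Finally, $\partial_i=-y_l^i\,\partial/\partial u^i$ and $|y_l^i|\le1$, so A2 gives both bounds. $\square$

### S.2 The Mean and the Variance

**Proof of Proposition 2.**

*One crash.* Let
$$d_i(\xi)=\Delta|_{\xi^i=1}-\Delta|_{\xi^i=0}=\int_0^1\partial_i\Delta\,d\xi^i$$
be the effect of crashing neuron $i$. It does not depend on $\xi^i$, and $|d_i|\le M_1q$. The mean value theorem gives $|\partial_i\Delta(\xi)-a_i|\le2M_2q^2\sum_j\xi^j$. Integrating over $\xi^i\in[0,1]$, we get
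$$|d_i(\xi)-a_i|\le M_2q^2\Big(1+2\sum_{j\ne i}\xi^j\Big).\tag{1}$$

*The mean.* Apply the crashes in order. For $\xi\in\{0,1\}^n$,
$$\Delta(\xi)=\sum_i\xi^i\,d_i(\xi^1,\dots,\xi^{i-1},0,\dots,0).$$
The two factors of each term are independent, so (1) gives
$$\Big|\mathbb E\Delta-p\sum_ia_i\Big|\le p\,M_2q^2\sum_{i=1}^n\big(1+2(i-1)p\big)\le M_2\,p\,(q+p).$$

*The variance.* Reveal the crashes in order. Let $\mathbb E_i$ denote expectation given $\xi^1,\dots,\xi^i$, and put $g_i=\mathbb E_{i-1}d_i$. Since $\Delta=\Delta|_{\xi^i=0}+\xi^id_i$, independence gives
$$\mathbb E_i\Delta-\mathbb E_{i-1}\Delta=(\xi^i-p)\,g_i .$$
These increments sum to $\Delta-\mathbb E\Delta$. They are orthogonal, because $\xi^i-p$ is centered and independent of $\xi^1,\dots,\xi^{i-1}$. Hence
$$\operatorname{Var}\Delta=p(1-p)\sum_i\mathbb Eg_i^2 .$$
We have $|g_i|,|a_i|\le M_1q$, and (1) gives $\mathbb E|g_i-a_i|\le\mathbb E|d_i-a_i|\le M_2q(2p+q)$. Therefore
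$$\Big|\operatorname{Var}\Delta-p\sum_ia_i^2\Big|\le p\sum_i\mathbb E|g_i^2-a_i^2|+p^2\sum_i\mathbb Eg_i^2\le2M_1M_2\,pq(2p+q)+M_1^2\,p^2q .\qquad\square$$

**Proof of Theorem 1.** By P1, for large widths P2 applies with $M_1=1.01\,D_{12}$ and $M_2=D_2\le M_1$. The mean remainder is at most $D_2pr\le D_2r^2$. The variance remainder is at most $M_1^2\,pq(5p+2q)$, and hence at most $6D_{12}^2\,pqr$. It is also at most $\tfrac{64}{70}M_1^2r^3\le D_{12}^2r^3$, because the AM–GM inequality gives $7p\cdot10q\cdot(5p+2q)\le(4r)^3$. $\square$
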